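# Hierarchical Cyclic Pursuit: The Laplacian Spectra of Unweighted Ring Digraphs Fill a Necklace of Ovals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ring digraph is a directed cycle in which a proper subset of the links is made two-way. With unit weights, its Laplacian spectrum lies on an algebraic curve that depends on the pattern of two-way links. We find the closure of the union of these spectra over all patterns and sizes. It is an infinite chain of filled ovals that touch at the points $2+2\cos(\pi/d)$ and shrink to the point $4$. We also show that the self-intersections of each curve are exactly the multiple eigenvalues of its digraph, and we list them all by an arithmetic condition on the pattern. For identical linear SISO agents with a convex consensus region, consensus on all directed and undirected cycles implies consensus on every ring digraph. Without convexity, no finite family of repeated patterns provides such a test.

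## I. Introduction

Whether identical linear agents reach consensus depends on the position of the Laplacian eigenvalues of their communication digraph. If both the number of agents and the set of working links are uncertain, one needs the region filled by the eigenvalues of a whole family of digraphs. The classical result of this type is Karpelevich's theorem on stochastic matrices [4].

We consider the family obtained from the cyclic pursuit topology by adding reverse arcs. Agaev and Chebotarev [2] computed its characteristic polynomials and identified the members with real spectrum. Parsegov and Chebotarev [3] found that alternating one-way and two-way links lead to Cassini ovals. Parsegov, Chebotarev, Shcherbakov, and Ibáñez [1] then showed that every repeated pattern has an algebraic curve that carries the spectrum for any number of repetitions.

The paper [1] also treats rings whose reverse arcs are all present and share a weight $c\in[0,1]$. Their spectra lie on ellipses, and the union of the ellipses is a drop-shaped region. This suggests a question that does not seem to have been asked: *what region do the algebraic curves themselves fill?* Moreover, one of the two sextics in [1] crosses itself, while the other does not. We therefore also ask which of the curves have self-intersections.

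Recent localization results do not settle these questions. Verbeken and Ginis [5] found the exact region for weighted cycles without reverse arcs. Kolchinsky, Ohga, and Ito [6] proved the Uhl–Seifert ellipse bound for general Markov generators. Once a link of the ring is one-way, however, this ellipse becomes a Gershgorin disk, which for our family is $|\lambda-2|\le2$. Gershgorin disks also underlie the size-independent consensus condition in [7]. As for multiple eigenvalues, the only cases we know from earlier work are the rings with two blocks of lengths $d-1$ and $d$ [2, Theorem 3] and their replications.

In this paper, we answer both questions for unit weights. The region is a necklace. Its first bead is the disk bounded by the cyclic pursuit circle. The second is bounded by the right Cassini oval, the third by the rightmost oval of the second sextic of [1], and so on. Every bead after the first protrudes from the drop-shaped region. Self-intersections can occur only at the points where the beads touch and at their algebraic conjugates.

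Section II collects the definitions and the known facts that we use. Section III describes the necklace, the distribution of the eigenvalues along it, and the self-intersections. Section IV applies these results to consensus, and Section V concludes.

We write $j=\sqrt{-1}$ and $\lambda=x+jy$. The letters $i,k,l$ denote integers.

## II. Preliminaries and Problem Statement

**Definition 1.** A *ring digraph* $\mathcal G$ on $N\ge3$ nodes, numbered modulo $N$, consists of all arcs $(i,i-1)$ and a proper subset of the reverse arcs $(i,i+1)$. Deleting the one-way links splits it into two-way paths, called *blocks*. The *length* of a block is its number of nodes.

Up to numbering, these are the ring digraphs of [1]. Any sequence of positive integers $i_1,\dots,i_K$ with sum $N$ can occur as the block lengths. The Laplacian matrix $\mathcal L$ has the out-degrees on its diagonal, $-1$ in position $(i,k)$ for each arc $(i,k)$, and zeros elsewhere.

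Let $Z_0=1$, $Z_1=\lambda-1$, and $Z_{i+1}=(\lambda-2)Z_i-Z_{i-1}$. These are monic polynomials with integer coefficients. Induction gives $Z_i(4)=2i+1$ and

$$
Z_i(\lambda)=\frac{\sin\big((i+\frac12)\psi\big)}{\sin(\psi/2)},\qquad \lambda=2+2\cos\psi\ne4. \tag{1}
$$

The roots of $Z_i$ are $2+2\cos\frac{2\pi l}{2i+1}$, $l=1,\dots,i$. They all lie in $(0,4)$.

**Lemma 1** ([2, Theorems 1–4]). *For a ring digraph with block lengths $i_1,\dots,i_K$,*

$$
\det(\lambda I-\mathcal L)=P(\lambda)-(-1)^N,\qquad P=\prod_{k=1}^K Z_{i_k}.
$$

Thus the spectrum lies on the curve $\Gamma_{\mathcal G}=\{\lambda:|P(\lambda)|=1\}$ introduced in [1]. Repeating the pattern $m$ times replaces $P$ by $P^m$ and leaves the curve unchanged. Since all roots of $P$ are real, we have the following monotonicity property.

**(M)** For fixed $x$, the modulus $|P(x+jy)|$ is even in $y$ and strictly increasing in $|y|$. The same holds for each $Z_i$, $i\ge1$.

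A *weighted ring* has all forward arcs with weight $1$ and all reverse arcs with a common weight $c\in[0,1]$. The cases $c=0$ and $c=1$ are the directed and undirected cycles.

**Lemma 2** ([1, Theorem 3]). *The Laplacian spectra of all weighted rings lie in the drop-shaped region $\Theta$ given by*

$$
y^2\le\begin{cases}x(2-x), & 0\le x\le \frac32,\\[2pt] \frac14(3-\tau)^3(1+\tau), & \frac32<x\le4,\end{cases}\qquad \tau=\sqrt{1+2x}.
$$

The vector $z$ of agent positions obeys

$$
\mathbf a(s)z=-\mathbf b(s)\mathcal Lz,\qquad s=d/dt, \tag{2}
$$

where $\mathbf a,\mathbf b$ are nonzero coprime real polynomials and $\deg\mathbf a>\deg\mathbf b$. *Consensus* means that the differences between the agents' states tend to zero for all initial conditions. Put $\phi=\mathbf a/\mathbf b$ and

$$
S=\{\lambda:\ \mathbf a(s)+\lambda\mathbf b(s)\ne0\ \text{ whenever }\operatorname{Re}s\ge0\}.
$$

This open set is the consensus region of [1] taken with the opposite sign.

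**Lemma 3** ([10], [11]; see [1, Lemma 3]). *On a strongly connected digraph, system (2) reaches consensus if and only if all nonzero eigenvalues of $\mathcal L$ belong to $S$.*

Our aims are:

- to find the closure of the set of Laplacian eigenvalues of all ring digraphs;
- to find all self-intersections of the curves $\Gamma_{\mathcal G}$;
- to obtain consensus conditions that depend on neither the size nor the pattern of the ring.

## III. The Spectral Region of Ring Digraphs

### A. The Necklace

For $i\ge1$, let $D_i=\{\lambda:|Z_i(\lambda)|\le1\}$. Every $\lambda\in\mathbb C$ can be written as $2+2\cos\psi$ with $\psi=\alpha+j\beta$ and $0\le\alpha\le\pi$, so that

$$
x=2+2\cos\alpha\cosh\beta,\qquad y=-2\sin\alpha\sinh\beta .
$$

By (1) and the identity $|\sin(a+jb)|^2=\sin^2a+\sinh^2b$,

$$
\big(|Z_i(\lambda)|^2-1\big)\,|\sin(\psi/2)|^2=h_i(\beta)-g_i(\alpha), \tag{3}
$$

where

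$$
\begin{aligned}
h_i(\beta)&=\sinh^2\big((i+\tfrac12)\beta\big)-\sinh^2\tfrac\beta2=\sinh(i\beta)\sinh\big((i+1)\beta\big),\\
g_i(\alpha)&=\sin^2\tfrac\alpha2-\sin^2\big((i+\tfrac12)\alpha\big)=-\sin(i\alpha)\sin\big((i+1)\alpha\big).
\end{aligned}
$$

Since $h_i(\beta)\ge i(i+1)\sinh^2\beta$, every point of $D_i$ satisfies

$$
\sinh|\beta|\le\frac{\sin(\alpha/2)}{\sqrt{i(i+1)}},\qquad |y|\le\frac2i. \tag{4}
$$

**Definition 2.** The *knots* are the points $\kappa_d=2+2\cos(\pi/d)$, $d\ge1$, that is, $0,\,2,\,3,\,2+\sqrt2,\dots$ The *beads* and the *necklace* are

$$
B_d=\{\lambda\in D_d:\ \kappa_d\le x\le\kappa_{d+1}\},\qquad \mathcal N=\{4\}\cup\bigcup_{d\ge1}B_d .
$$

The bead $B_1$ is the disk $|\lambda-1|\le1$. For $d\ge2$, the function $g_d$ is positive on $(\frac{\pi}{d+1},\frac\pi d)$ and has simple zeros at both ends. Hence, for every $d\ge1$, the segment $[\kappa_d,\kappa_{d+1}]$ is a connected component of $D_d\cap\mathbb R$. Inside it $|Z_d|<1$, and at its ends $|Z_d|=1$ and $Z_d'\ne0$. The segment contains the largest root of $Z_d$, and $|Z_d(0)|=1$, so

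$$
D_d\cap\mathbb R\subset[0,\kappa_{d+1}]. \tag{5}
$$

By (M), $B_d$ is the region between two mirror-image graphs that meet only at $\kappa_d$ and $\kappa_{d+1}$. Its boundary is the rightmost oval of the curve $|Z_d|=1$. This oval is smooth, because $Z_d'$ has only real roots. Consecutive beads touch at a knot, and the beads have no other common points. By (4) they shrink to the point $4$, so $\mathcal N$ is compact.

The main step is to show that the remaining ovals of all the curves $|Z_i|=1$ lie inside the beads.

**Lemma 4.** *Let $\lambda\in D_i$ be non-real and let $d=\lfloor\pi/\alpha\rfloor$. Then $d\le i$ and $\lambda\in B_d$. If $d\ne i$, then $|Z_d(\lambda)|<1$.*

*Proof.* Here $0<\alpha<\pi$ and $\beta\ne0$, so $g_i(\alpha)\ge h_i(\beta)>0$. Thus $\sin(i\alpha)$ and $\sin((i+1)\alpha)$ have opposite signs, and $i\alpha<k\pi<(i+1)\alpha$ for some integer $k\ge1$. With $t=\pi/\alpha$, this gives $i=\lfloor kt\rfloor\ge kd$. We claim that

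$$
\frac{g_i(\alpha)}{i(i+1)}\le\frac{g_d(\alpha)}{d(d+1)}. \tag{6}
$$

Let $d=1$, so that $\alpha>\pi/2$. One of $i,i+1$ is even, and $|\sin n\theta|\le n|\sin\theta|$ for positive integers $n$. Therefore

$$
g_i(\alpha)\le\tfrac12\,i(i+1)\,|\sin\alpha\sin2\alpha|=\tfrac12\,i(i+1)\,g_1(\alpha),
$$

which is (6).

Let $d\ge2$, so that $\alpha\le\pi/2$. The function

$$
\chi(u)=\sin(\alpha u)\sin\big(\alpha(1-u)\big)=\tfrac12\big(\cos(\alpha(2u-1))-\cos\alpha\big)
$$

is increasing and concave on $[0,\frac12]$, with $\chi(0)=0$ and $\chi(1-u)=\chi(u)$. Write $\|u\|$ for the distance from $u$ to the nearest integer. Substituting $i\alpha=k\pi-\alpha(kt-i)$ and $d\alpha=\pi-\alpha(t-d)$ gives

$$
g_i(\alpha)=\chi(\|kt\|),\qquad g_d(\alpha)=\chi(\|t\|).
$$

Since $\|kt\|\le k\|t\|$, monotonicity and concavity yield $g_i(\alpha)\le k\,g_d(\alpha)$. As $k\le i/d$ and $i\ge d$, this proves (6).

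Now $\sinh(n|\beta|)/n$ is strictly increasing in $n$. Hence

$$
\frac{h_d(\beta)}{d(d+1)}\le\frac{h_i(\beta)}{i(i+1)}\le\frac{g_i(\alpha)}{i(i+1)}\le\frac{g_d(\alpha)}{d(d+1)},
$$

and the first inequality is strict if $d\ne i$. By (3), $|Z_d(\lambda)|\le1$, again strictly if $d\ne i$.

It remains to locate $x$. Keep $\alpha$ fixed and move $\beta$ to zero. By (3), the point stays in $D_d$, and by (M), so does its real part. The final point $2+2\cos\alpha$ lies in the component $[\kappa_d,\kappa_{d+1}]$ of $D_d\cap\mathbb R$. Hence $x$ lies there too. ∎

**Theorem 1.**

1. *If the longest block of a ring digraph $\mathcal G$ has length $\ell$, then $\Gamma_{\mathcal G}\subset B_1\cup\dots\cup B_\ell$.*
2. *The closure of the set of Laplacian eigenvalues of all ring digraphs is $\mathcal N$.*
3. *A non-real point of $\partial B_d$ lies on $\Gamma_{\mathcal G}$ if and only if all blocks of $\mathcal G$ have length $d$.*

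*Proof.* 1. If $|P(\lambda)|=1$, then $\lambda\in D_{i_k}$ for some $k$. Apply Lemma 4 if $\lambda$ is non-real, and (5) if it is real.

2. By part 1 and the compactness of $\mathcal N$, the closure is contained in $\mathcal N$. For the converse, note that the non-real points with $|Z_d|<1$ are dense in $B_d$. Take such a point $\lambda_0$. By (4), $|Z_i(\lambda_0)|>1$ for some $i$. On any sufficiently small disk $U\subset\mathbb C\setminus\mathbb R$ centered at $\lambda_0$, we then have

$$
u:=\log|Z_d|<0<v:=\log|Z_i|.
$$

The positive function $-v/u$ is not constant on $U$. Otherwise a harmonic function $v+Cu$ with $C>0$ would vanish on $U$, and so on a half-plane, although it tends to $+\infty$ as $|\lambda|\to\infty$.

Therefore $-v/u$ takes a rational value $p/q$ in $U$, where $p,q$ are positive integers. The open set $(Z_d^pZ_i^q)(U)$ thus meets the unit circle, and so it contains an $m$th root of unity for some even $m$. By Lemma 1, a ring digraph with $mp$ blocks of length $d$ and $mq$ blocks of length $i$ has an eigenvalue in $U$.

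3. Such a point belongs to no other bead, and $|Z_d|=1$ there. By Lemma 4, $|Z_i|>1$ at this point for every $i\ne d$. ∎

The idea of balancing factors of modulus below and above one is familiar from random bidiagonal matrices [8]. Lemma 4 is what makes the region explicit here.

**Remark 1.** The closure in part 2 is unchanged if we admit all digraphs without loops or multiple arcs in which every node is joined to at most two others. Indeed, $\mathcal L$ is block triangular with respect to the strong components. A strong component that contains a one-way link is a ring digraph joined to no other node. Any other strong component gives a symmetric diagonal block, whose spectrum lies in $[0,4]\subset\mathcal N$ by Gershgorin's theorem.

### B. Distribution of the Eigenvalues Among the Beads

Let $\nu_d=\sum_k\lfloor i_k/d\rfloor$. This is the largest number of disjoint two-way paths on $d$ nodes in $\mathcal G$. In particular, $\nu_2$ is the matching number of the graph of two-way links.

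**Theorem 2.** *For every ring digraph and every $d\ge2$, counting Laplacian eigenvalues with multiplicity,*

$$
\#\{\lambda:\operatorname{Re}\lambda>\kappa_d\}\ \le\ \nu_d\ \le\ \#\{\lambda:\operatorname{Re}\lambda\ge\kappa_d\}.
$$

*Both relations are equalities unless $\kappa_d$ itself is an eigenvalue.*

*Proof.* Since $2i+1$ is not a multiple of $2d$, formula (1) gives

$$
|Z_i(\kappa_d)|=\frac{\big|\sin\frac{(2i+1)\pi}{2d}\big|}{\sin\frac{\pi}{2d}}\ge1. \tag{7}
$$

By (M), $|P|\ge1$ on the line $x=\kappa_d$, with strict inequality off the real axis. For $0\le t<1$, the polynomial $P-t(-1)^N$ therefore has no root on this line. So it has as many roots to the right of the line as $P$ has.

The $l$th root of $Z_i$ exceeds $\kappa_d$ exactly when $2ld<2i+1$, that is, when $l\le i/d$. Hence this number of roots is $\nu_d$. Letting $t\to1$ proves the inequalities. Finally, the only possible eigenvalue on the line is $\kappa_d$. ∎

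### C. Self-Intersections and Multiple Eigenvalues

A point of the plane curve $\Gamma_{\mathcal G}$ is *singular* if the gradient of $|P|^2$ vanishes there or, equivalently, if $P'=0$.

**Definition 3.** Let $d\ge2$. A ring digraph is *$d$-balanced* if each of its block lengths is congruent to $0$ or $-1$ modulo $d$ and

$$
\sum_{k:\ d\,\mid\, i_k}i_k=\sum_{k:\ d\,\mid\, i_k+1}(i_k+1). \tag{8}
$$

**Theorem 3.** *For a ring digraph $\mathcal G$ and $\lambda\in\mathbb C$, the following are equivalent:*

*(a) $\lambda$ is a singular point of $\Gamma_{\mathcal G}$;*

*(b) $\lambda$ is a multiple eigenvalue of $\mathcal L$;*

*(c) $\lambda=2+2\cos(\pi l/d)$ for integers $0<l<d$ such that $\mathcal G$ is $d$-balanced.*

*At such a point, two smooth branches of the curve cross at a right angle, and $\mathcal L$ has exactly one Jordan block, of size two. In particular, $\mathcal L$ is diagonalizable if and only if $\mathcal G$ is not $d$-balanced for any $d\ge2$.*

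*Proof.* We start with a computation. Suppose that all block lengths are congruent to $0$ or $-1$ modulo $d$. Write $i_k+\frac12=a_kd+\frac12\varepsilon_k$ with $a_k\in\mathbb Z$ and $\varepsilon_k=\pm1$. Then $(-1)^{i_k}=(-1)^{a_kd}\varepsilon_k$, and (8) means that $\sum_k\varepsilon_ka_k=0$.

At $\psi=\pi l/d$, $0<l<d$, formula (1) gives $Z_{i_k}=(-1)^{a_kl}\varepsilon_k$. The logarithmic derivative of $Z_{i_k}$ with respect to $\psi$ is

$$
(i_k+\tfrac12)\cot\big((i_k+\tfrac12)\psi\big)-\tfrac12\cot\tfrac\psi2=\varepsilon_ka_kd\,\cot\tfrac\psi2 .
$$

Since $0<\psi<\pi$, it follows that at this point

$$
P=(-1)^N(-1)^{(l+d)\sum_ka_k},\qquad P'=0\iff\sum_k\varepsilon_ka_k=0. \tag{9}
$$

If (c) holds, then $\sum_k\varepsilon_ka_k=0$, so $\sum_ka_k$ is even, and (9) gives (b). Lemma 1 shows that (b) implies (a).

Now assume (a). By Rolle's theorem, all roots of $P'$ lie in $(0,4)$. So $\lambda$ is real and $P(\lambda)=\pm1$. Hence $\lambda$ is an algebraic integer. Its conjugates are roots of $P'$ and therefore also lie in $(0,4)$.

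Kronecker's theorem [9] states that an algebraic integer with all conjugates in $[-2,2]$ is twice the cosine of a rational multiple of $\pi$. Thus $\lambda=2+2\cos(2\pi p/q)$ with coprime $p,q$ and $0<p<q/2$. The number $2+2\cos(2\pi/q)$ is a conjugate of $\lambda$, so $P=\pm1$ there as well:

$$
\prod_k\frac{\big|\sin\frac{(2i_k+1)\pi}q\big|}{\sin\frac\pi q}=1 .
$$

Each factor is either zero or at least one. Hence all factors equal one, which means that $2i_k+1\equiv\pm1\pmod q$ for every $k$.

Put $d=q/\gcd(q,2)\ge2$. Then $d$ divides $i_k$ or $i_k+1$ for every $k$, and $2\pi p/q=\pi l/d$ for an integer $l$ with $0<l<d$. So (9) applies, and $P'(\lambda)=0$ gives (8). This proves (c).

At such a point, $P''/P=(P'/P)'=-\sum_\mu(\lambda-\mu)^{-2}<0$, where $\mu$ runs over the roots of $P$. So the eigenvalue is exactly double. Also, in a local conformal coordinate $\zeta$ we have $\log|P|=\operatorname{Re}\zeta^2$, which gives two orthogonal branches.

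Finally, number the nodes so that the arc $(N,1)$ is absent. Rows $N,N-1,\dots,2$ of $\mathcal Lv=\lambda v$ then determine $v_{N-1},\dots,v_1$ from $v_N$. Thus the eigenspace is one-dimensional. ∎

**Example 1.** The pattern $(1,2)$ is 2-balanced, which explains the self-intersection of the first sextic of [1] at $\lambda=2$. The pattern $(1,1,4)$ is also 2-balanced, and indeed

$$
Z_1^2Z_4-1=\lambda(\lambda-2)^2(\lambda^3-5\lambda^2+6\lambda-3).
$$

A ring with seven blocks of length 2, five of length 3, and one of length 6 is $d$-balanced exactly for $d=2$ and $d=3$. Its multiple eigenvalues are $1$, $2$, and $3$.

**Corollary 1.** *The only connected curves $\Gamma_{\mathcal G}$ are the circle $|Z_1|=1$ and the sextic $|Z_1Z_2|=1$.*

*Proof.* Let $\Gamma_{\mathcal G}$ be connected, let the longest block have length $\ell\ge2$, and let $\mu>\kappa_\ell$ be the largest root of $P$. The curve contains $0$ and a real point beyond $\mu$. Hence $|P|\le1$ on $[0,\mu]$, since otherwise, by (M), a vertical line would separate the curve.

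By (7), the knots $\kappa_2,\dots,\kappa_\ell$ are then local maxima of $|P|$ on the real axis, with value one. So they are singular points. By Theorem 3, for each $d=2,\dots,\ell$ the digraph is balanced for a multiple of $d$, and hence for $d$ itself.

The case $d=\ell$ shows that the blocks have lengths $\ell$ and $\ell-1$, in equal numbers. For $\ell=3$, this violates (8) with $d=2$. For $\ell\ge4$, the number $d=\ell-1$ divides neither $\ell$ nor $\ell+1$. So $\ell=2$, and $P$ is a power of $Z_1Z_2$.

Conversely, $Z_1Z_2=\lambda(\lambda-2)^2-1$ has critical values $5/27$ and $-1$, so $|Z_1Z_2|\le1$ on a single real interval. By (M), the sextic consists of two continuous graphs over this interval, joined at its ends. ∎

### D. Comparison With the Weighted Ring

Let $H$ be the convex hull of $B_1\cup\{4\}$. Its part with $x\ge\frac43$ is given by $|y|\le(4-x)/\sqrt8$, which describes a sector at $4$ with half-angle $\arcsin\frac13$.

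**Lemma 5.** *For every $d\ge2$:*

1. *the bead $B_d$ lies in the interior of $H$;*
2. *the oval $\partial B_d$ has a non-real point outside $\Theta$.*

*Proof.* 1. Let $d\ge3$. Since $4-\lambda=4\sin^2(\psi/2)$, inequality (4) gives

$$
|\arg(4-\lambda)|\le2\cot\tfrac\alpha2\,\tanh\tfrac{|\beta|}2\le|\beta|\cot\tfrac\alpha2\le\tfrac1{\sqrt{12}}<\arcsin\tfrac13 .
$$

For $d=2$, we use

$$
|Z_2|^2=\big((x-\tfrac32)^2+y^2-\tfrac54\big)^2+5y^2,\qquad \operatorname{Im}Z_2=(2x-3)y.
$$

The first formula gives $|y|\le1/\sqrt5$, which suffices for $2\le x\le\frac52$. The second gives $|y|\le1/(2x-3)$. This suffices for $\frac52\le x\le3$, where $(4-x)(2x-3)\ge3>\sqrt8$.

2. In Lemma 2, we have $4-x=\frac12(3-\tau)(3+\tau)$, and $\tau>2$ for $x>\frac32$. So the points of $\Theta$ with $\frac32<x<4$ satisfy

$$
\frac{y^2}{(4-x)^3}\le\frac{2(1+\tau)}{(3+\tau)^3}\le\frac6{125}<0.22^2. \tag{10}
$$

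Take $\alpha=2\pi/(2d+1)$ and put $\sigma=\sin(\alpha/2)<0.6$. Then $g_d(\alpha)=\sigma^2$. Choose $\beta>0$ with $h_d(\beta)=\sigma^2$. By (3) and Lemma 4, the corresponding non-real point lies on $\partial B_d$.

Since $\sinh((d+\frac12)\beta)\ge\sigma$,

$$
\beta\ge\frac\alpha\pi\operatorname{arsinh}\sigma\ge\frac{2\sigma}\pi\Big(\sigma-\frac{\sigma^3}6\Big)\ge\frac{1.88\,\sigma^2}\pi .
$$

As $\cos(\alpha/2)>0.8$, we get $|y|\ge2\beta\sin\alpha>0.23\,(2\sigma)^3$. As $\cos\alpha>0$, we also have $4-x\le2-2\cos\alpha=(2\sigma)^2$. Thus the point violates (10). ∎

## IV. Consensus for All Sizes and Patterns

### A. A General Condition and the Convex Case

**Theorem 4.**

1. *For system (2) to reach consensus on all ring digraphs, it is sufficient that $S\supset\mathcal N\setminus\{0\}$ and necessary that $S$ contain the interior of $\mathcal N$.*
2. *Suppose that $S$ is convex. If (2) reaches consensus on all directed cycles and all undirected cycles, then it does so on all ring digraphs.*

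*Proof.* 1. Sufficiency follows from Theorem 1 and Lemma 3. Suppose that an interior point of $\mathcal N$ is not in $S$. It then equals $-\phi(s_0)$ for some $s_0$ with $\operatorname{Re}s_0\ge0$. The function $-\phi$ maps the nearby points with $\operatorname{Re}s>0$ onto an open subset of $\mathcal N\setminus S$. By Theorem 1, this subset contains a nonzero eigenvalue of some ring digraph.

2. The eigenvalues of the two kinds of cycles are dense in $\partial B_1$ and in $[0,4]$, respectively. Hence $\overline S\supset H$. Being open and convex, $S$ contains the interior of $H$.

By part 1 of Theorem 1 and Lemma 5, a nonzero eigenvalue of a ring digraph either lies in this interior or is a non-real point of $\partial B_1$. In the latter case, the digraph is a directed cycle by part 3 of Theorem 1. ∎

**Example 2.** For $\ddot z+\gamma\dot z=-r\mathcal Lz$ with $r,\gamma>0$, the region $S=\{ry^2<\gamma^2x\}$ is convex and contains the positive real axis. Consensus on all directed cycles is equivalent to $r/\gamma^2\le\frac12$ [1, Example 1]. By Theorem 4, the same inequality is necessary and sufficient for consensus on all ring digraphs. The Gershgorin disk gives only the threshold $\frac14$.

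### B. The Nonconvex Case

Without convexity, a single spacing of the one-way links can destroy consensus.

**Theorem 5.** *For every $d\ge2$, there is a system (2) with $\mathbf a(0)=0$ that*

1. *reaches consensus on every weighted ring, and on every ring digraph with no block of length $d$;*
2. *fails to reach consensus on the ring made of $m$ blocks of length $d$, for all sufficiently large $m$.*

*Proof.* Put $E=\Theta\cup\bigcup_{i\ne d}D_i$. This set contains the spectra of all digraphs in part 1. It is compact, since $D_i\subset\mathcal N$ and, by (4), the sets $D_i$ accumulate only on $[0,4]\subset\Theta$. By Lemmas 4 and 5, there is a non-real point $\lambda_0\in\partial B_d\setminus E$. We construct $\phi$ so that $S$ contains $E\setminus\{0\}$ and misses a neighborhood of $\lambda_0$.

*Step 1: a conformal map.* The set $E$ is symmetric about the real axis and consists of vertical segments attached to $[0,4]$. So its complement in the Riemann sphere is a simply connected domain. Let $W$ be the image of this domain under $w=1/(\lambda-1)$. Since $B_1\subset E$, the domain $W$ lies in the open unit disk $\mathbb D$. It contains $0$ and $w_0=1/(\lambda_0-1)$.

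The set $E\setminus B_1$ is bounded and lies in the half-plane $x\ge\frac32$. Hence, for some $\eta\in(0,\frac14)$,

$$
\{w:\ |w|<1,\ \operatorname{Re}w<\eta\}\subset W. \tag{11}
$$

Let $\Phi:\mathbb D\to W$ be the Riemann map with $\Phi(0)=0$ and $\Phi'(0)>0$. By symmetry, its Taylor coefficients are real. Choose $\rho<1$ with $w_0\in\Phi(\rho\mathbb D)$. By uniform convergence and Hurwitz's theorem, a Taylor polynomial $T$ of $\Phi(\rho\zeta)$ of sufficiently high degree satisfies

$$
T(0)=0,\qquad T(\overline{\mathbb D})\subset W,\qquad w_0\in T(\mathbb D).
$$

*Step 2: a rational function.* For $\delta,\epsilon>0$, define

$$
F_0(s)=T\!\left(\frac{1-s}{1+s}\cdot\frac{s^2}{(s+\delta)^2(1+\delta s)}\right),\qquad F(s)=F_0(s)-\frac\epsilon{s+\epsilon}.
$$

By Hurwitz's theorem, we can fix $\delta$ so small that $F_0$ takes the value $w_0$ in the open right half-plane. The same then holds for $F$ when $\epsilon$ is small. We claim that, for small $\epsilon$,

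$$
F(s)\in W\quad\text{whenever }\operatorname{Re}s\ge0,\ s\ne0. \tag{12}
$$

On the closed right half-plane, $F_0(s)\in T(\overline{\mathbb D})$ and $|F_0(s)|\le C|s|^2$ for some $C$. Choose $R>0$ with $CR^2<\eta$, and let $\epsilon\le R$.

If $|s|\ge R$, then $|F-F_0|\le\epsilon/R$. Since $T(\overline{\mathbb D})$ is a compact subset of $W$, this gives (12) for small $\epsilon$.

If $0<|s|<R$, put $t=|s|^2/\epsilon^2$. Then

$$
\Big|\frac\epsilon{s+\epsilon}\Big|\le(1+t)^{-1/2}\le1-\tfrac14\min(t,1),\qquad |F_0(s)|<\eta\min(t,1).
$$

So $|F(s)|<1$. Also $\operatorname{Re}F(s)\le|F_0(s)|<\eta$, and (11) gives (12).

*Step 3: the agent.* Write $\phi=-1-1/F$ as $\mathbf a/\mathbf b$ in lowest terms. Since $F(\infty)=0$ and $F(0)=-1$, we have $\deg\mathbf a>\deg\mathbf b$ and $\mathbf a(0)=0$. The equation $\mathbf a(s)+\lambda\mathbf b(s)=0$ is equivalent to $\lambda=1+1/F(s)$. By (12), $E\setminus\{0\}\subset S$, which proves part 1.

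By the open mapping theorem, a neighborhood $U$ of $\lambda_0$ with $0\notin U$ is disjoint from $S$. The set $Z_d(U)$ contains an arc of the unit circle. For all large $m$, this arc contains a solution of $\zeta^m=(-1)^{md}$. Lemmas 1 and 3 now give part 2. ∎

**Remark 2.** Any finite list of patterns omits some block length $d\ge2$. Hence, for agents of unrestricted order, checking all replications of finitely many patterns does not guarantee consensus on all ring digraphs. This remains so even if all weighted rings are checked as well.

## V. Conclusions

We studied the algebraic curves of hierarchical cyclic pursuit as a single family. For ring digraphs with unit weights, we:

- proved that the Laplacian eigenvalues are dense in an explicit necklace of ovals, and related their distribution among the beads to the block lengths;
- classified the self-intersections of the curves, the multiple eigenvalues, and the Jordan blocks, and showed that only two of the curves are connected;
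- showed that directed and undirected cycles suffice as a consensus test when the consensus region is convex, whereas no finite list of patterns suffices in general.

We have not determined the region for rings whose reverse arcs carry independent weights in $[0,1]$. Its closure contains both the necklace and the drop-shaped region, and finding its boundary is a natural next problem.
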